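# Entropy and the Size of Scenario Trees for Multistage Stochastic Programs with Markov Data

Claude

*Autonomous unpublished manuscript*

Call a scenario tree $\varepsilon$-accurate if it reproduces, within $\varepsilon$, the optimal value of every convex $K$-stage program that has a compact deterministic constraint set and a continuous cost that is 1-Lipschitz in the time-averaged distance between data paths. For a stationary Markov chain on $\mathbb R^d$ with a regular transition density and a contracting coupling, we show that the smallest $\varepsilon$-accurate tree has $\exp(KR(\varepsilon)+o(K))$ scenarios, where
$$R(\varepsilon)=h+d\log(c/\varepsilon)+o(1)\qquad(\varepsilon\to0).$$
Here $h$ is the differential entropy rate and $c$ is the entropy-constrained quantization constant, which is $1/4$ when $d=1$. The nested distance does not give this rate. For every stationary scalar Gaussian first-order autoregression with positive coefficient, it demands exponentially more scenarios when $\varepsilon$ is small. For the Gaussian random walk it demands at least $(\sqrt K/(31\varepsilon))^K$ scenarios, whereas $(\mathrm{const}/\varepsilon)^K$ suffice when $\varepsilon\le1$ and $K$ is large.

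*Key words:* multistage stochastic program; scenario tree; entropy rate; causal transport; nested distance

*MSC subject classification:* Primary: 90C15; secondary: 49Q22, 94A34

---

**1. Introduction.** We ask how large a scenario tree must be if it is to replace a stochastic process in optimization over a long horizon. At stage $k=1,\dots,K$ a random vector $\xi_k\in\mathbb R^d$ is revealed. A *policy* is a sequence $x=(x_0,\dots,x_K)$ in which $x_k\in\mathbb R^{n_k}$ is a Borel function of $\xi^k=(\xi_1,\dots,\xi_k)$, so $x_0$ is constant. Fix a norm on $\mathbb R^d$ and give $\Xi=(\mathbb R^d)^K$ the metric
$$\rho(\xi,\eta)=\frac1K\sum_{k=1}^K\|\xi_k-\eta_k\|.$$
All probability measures on $\Xi$ will have finite first moments. For such a measure $P$, consider
$$v_f(P)=\inf\{E^Pf(x(\xi),\xi)\mid x\text{ is a policy with }x(\xi)\in X\ P\text{-a.s.}\}.\tag{$SP(P)$}$$
We call the problem *admissible* if $X$ is nonempty, compact and convex, and $f:X\times\Xi\to\mathbb R$ is continuous, convex in $x$, and satisfies
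$$|f(x,\xi)-f(x,\eta)|\le\rho(\xi,\eta).$$
The dimensions $n_k$ are arbitrary. A typical $f$ is an average of $K$ stage costs, the $k$th of which is 1-Lipschitz in $\xi_k$.

A *scenario tree* is a finitely supported probability measure $Q$ on $\Xi$, and its atoms are its *scenarios*. Its error is
$$\operatorname{err}(P,Q)=\sup|v_f(P)-v_f(Q)|,$$
with the supremum over all admissible problems. Let $P_K$ be the law of the first $K$ terms of a given process. Our subject is the least number $N_K(\varepsilon)$ of scenarios in a tree $Q$ with $\operatorname{err}(P_K,Q)\le\varepsilon$. The shape, points and weights of the tree are unrestricted.

Pennanen [14] proved epi-convergence for trees that are, up to small changes of the weights, images of the process under nonanticipative maps close to the identity. These maps control the lower epi-limit, while the upper one needs a further approximation hypothesis. He left aside both the size of the error and the number of scenarios needed, and reported that the latter grows quickly with $K$ in experiments.

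Error bounds were later given by Heitsch, Römisch and Strugarek [9] and by Pflug and Pichler [15], who bound the error by the *nested distance*. A recent treatment [16] optimizes the branching numbers of quantized and sampled trees against an upper bound for that distance. The resulting tree sizes are sufficient ones, and they contain products of Lipschitz constants of the transition kernels. Shapiro [17] gives a different kind of guarantee for sampled trees. It holds with high probability for one fixed problem and depends on the decision dimensions.

We determine the growth rate. For stationary Markov chains with a regular transition density and a contracting coupling (Assumption 3.1), we prove that
$$\lim_{K\to\infty}N_K(\varepsilon)^{1/K}=(1+o(1))\,e^{h}\Big(\frac c\varepsilon\Big)^d\qquad(\varepsilon\to0),\tag{1}$$
where $h$ is the differential entropy rate and $c$ depends only on the norm. Neither the Lipschitz constant of the kernel nor its rate of mixing enters (1). We also show, for scalar Gaussian autoregressions, that trees with small nested distance cannot attain this size. For the Gaussian random walk the loss is superexponential in $K$.

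Pennanen's maps are what information theorists call causal source codes. Neuhoff and Gilbert [13] found the optimal rate of such codes for independent data. Linder and Zamir [12] found its high-resolution form for stationary scalar sources with squared error. The constant $c$ goes back to Zador [18]; see also [7]. Our lower bound is an argument of the same kind as theirs.

A causal code, however, only ensures that the tree does not *underestimate* optimal values. To exclude overestimation one must also simulate the original process from the tree, nonanticipatively and with exactly the right law. The main new step is to show that this second requirement costs nothing in (1). We quantize on a randomly shifted grid, as in dithering [19], and change the shift so rarely that it adds almost no scenarios. The shift is known to the tree but is almost undetectable from the simulated path, and this cancels the first-order error in the simulated transition probabilities.

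The scope of the results should be noted. The horizon tends to infinity before $\varepsilon$ tends to zero. The lower bounds concern trees that serve all admissible problems, so a tree fitted to one problem may be smaller. Random hard constraints, which [14] allows, are not treated, and no claim is made about computing time.

In §2 we express the error through causal couplings. Formula (1) is proved in §3. Section 4 treats the nested distance and the random walk.

**2. Reformulations.** For random elements $\xi,\eta$ of $\Xi$, write $\xi\rightsquigarrow\eta$ if $\eta^k$ is conditionally independent of $\xi$ given $\xi^k$, for every $k$. Such couplings are called *causal*; see [4]. With $\xi\sim P$ and $\eta\sim Q$, put
$$\operatorname{cd}(P,Q)=\inf_{\xi\rightsquigarrow\eta}E\rho(\xi,\eta),\qquad \operatorname{nd}(P,Q)=\inf_{\xi\rightsquigarrow\eta,\ \eta\rightsquigarrow\xi}E\rho(\xi,\eta).$$
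The second quantity is the nested distance. It dominates both $\operatorname{cd}(P,Q)$ and $\operatorname{cd}(Q,P)$.

Suppose $\xi\rightsquigarrow\eta\rightsquigarrow\zeta$, with $\xi$ and $\zeta$ conditionally independent given $\eta$. The law of $\zeta^k$ given $(\xi,\eta)$ depends only on $\eta^k$, whose law given $\xi$ depends only on $\xi^k$. Thus $\xi\rightsquigarrow\zeta$, and $\operatorname{cd}$ satisfies the triangle inequality.

The inequality "$\le$" in the next theorem is a standard argument [1, 15]. The equality is a multistage form of Le Cam's randomization criterion [10].

**Theorem 2.1.** *The supremum of $v_f(P)-v_f(Q)$ over admissible problems equals $\operatorname{cd}(P,Q)$. Consequently,*
$$\operatorname{err}(P,Q)=\max\{\operatorname{cd}(P,Q),\operatorname{cd}(Q,P)\}.$$

*Proof.* Let $\xi\rightsquigarrow\eta$ and let $z$ be a feasible policy for $Q$. By causality and convexity of $X$,
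$$x(\xi)=E[z(\eta)\mid\xi]\tag{2}$$
is a feasible policy for $P$. Jensen's inequality gives
$$Ef(x(\xi),\xi)\le Ef(z(\eta),\xi)\le Ef(z(\eta),\eta)+E\rho(\xi,\eta).$$
This proves "$\le$".

For the converse, suppose first that $Q$ has finite support $S$. The function $\mu\mapsto\operatorname{cd}(P,\mu)$ is finite and convex on the simplex of probability measures on $S$. It therefore has a subgradient $\varphi:S\to\mathbb R$ at the relative interior point $Q$.

Introduce a stage-$k$ variable $x(s)$ for every initial segment $s$ of length $k$ of a path in $S$. Define $X$ by requiring that $x\ge0$, that $x(\varnothing)=1$, and that each nonterminal $x(s)$ equals the sum of the variables of its immediate successors. Feasible policies for $P$ are then exactly the conditional laws of $S$-valued random elements $\eta$ with $\xi\rightsquigarrow\eta$. The cost
$$f(x,\xi)=\sum_{y\in S}x(y)\,[\rho(\xi,y)-\varphi(y)]$$
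is admissible, and
$$v_f(P)=\inf_\mu\{\operatorname{cd}(P,\mu)-E^\mu\varphi\}=\operatorname{cd}(P,Q)-E^Q\varphi.$$
Under $Q$, the policy that follows the observed path gives $v_f(Q)\le-E^Q\varphi$. This proves "$\ge$" for finite $S$.

In general, finitely supported measures are dense for $\operatorname{nd}$ among measures with finite first moment [2]. Choose such a $Q'$ with $\operatorname{nd}(Q,Q')\le\gamma$. The supremum is then at least $\operatorname{cd}(P,Q')-\gamma\ge\operatorname{cd}(P,Q)-2\gamma$. □

For fixed $K$, the symmetrized causal distance and the nested distance define the same topology [3]. We will see that they nevertheless lead to different tree sizes.

From now on $V(y)=1+\|y\|$. The next lemma reduces the counting of scenarios to the counting of typical paths.

**Lemma 2.1.** *Let $Y\sim Q$ take countably many values, and let $G\subset\Xi$ be finite and nonempty. There is a tree $Q'$ with at most $(K+1)|G|$ scenarios such that*
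$$\operatorname{nd}(Q,Q')\le\max_kE\big[V(Y_k)1_{\{Y\notin G\}}\big].$$

*Proof.* Choose $o\in\mathbb R^d$ with $\|o\|\le1$ that occurs in no path of $G$. Let $\tau$ be the first $k$ for which $Y^k$ is not an initial segment of a path in $G$, with $\tau=\infty$ if there is none. Put $Y'_k=Y_k$ for $k<\tau$ and $Y'_k=o$ otherwise.

Then $Y'$ has at most $(K+1)|G|$ values and $Y\rightsquigarrow Y'$. If $Y'_k\ne o$, then $Y'^k$ determines $Y^k$. If $Y'_k=o$, then $Y'^k$ determines all of $Y'$. Hence also $Y'\rightsquigarrow Y$. Finally, $\|Y_k-Y'_k\|\le V(Y_k)1_{\{Y\notin G\}}$. □

We write $H(\cdot)$ for Shannon entropy and $h(\cdot)$ for differential entropy, with natural logarithms. Let $U$ be uniform on $[0,1)^d$ and define
$$c=\inf e^{H(Y)/d}\,E\|U-Y\|,\tag{3}$$
where $Y$ ranges over finitely valued random vectors with any joint law with $U$.

**Lemma 2.2.** *The infimum in (3) is unchanged if $Y$ is required to be a Borel function of $U$. If $\omega$ is the volume of the unit ball, then $c\ge\frac d{d+1}\omega^{-1/d}$. For the maximum norm, $c=d/(2d+2)$.*

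*Proof.* Given $Y$, write $p_y=\Pr(Y=y)$ and $D=E\|U-Y\|$. Let $Y'$ minimize $-\log p_y+(d/D)\|U-y\|$ over the values $y$ of $Y$, and put $D'=E\|U-Y'\|$. Since entropy is at most cross-entropy,
$$H(Y')+dD'/D\le H(Y)+d.$$
Using $\log t\le t-1$, we get $H(Y')+d\log D'\le H(Y)+d\log D$. This is the first claim.

Given $Y=y$, the density of $U$ is at most $1/p_y$. Its mean distance from $y$ is thus at least that of the uniform law on the ball of volume $p_y$ centered at $y$. Therefore
$$D\ge\tfrac d{d+1}\,\omega^{-1/d}\sum_yp_y^{1+1/d}\ge\tfrac d{d+1}\,\omega^{-1/d}e^{-H(Y)/d}.\tag{4}$$
For the maximum norm, equality holds when $Y$ is the center of the cube. □

**3. The growth rate.** In this section $(\xi_k)_{k\ge0}$ is a stationary Markov chain on $\mathbb R^d$ with marginal law $\pi$ and transition density $p(x,y)$. The law of $\xi=(\xi_1,\dots,\xi_K)$ is $P_K$.

**Assumption 3.1.** *The law $\pi$ has a finite first moment, and the following hold.*

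(M1) *The density $p$ is locally Lipschitz on $\mathbb R^d\times\mathbb R^d$, and*
$$\iint V(y)|\nabla p(x,y)|\,dy\,\pi(dx)<\infty,\qquad E|\log p(\xi_0,\xi_1)|<\infty.$$

(M2) *There are constants $\kappa<1$ and $B_0$ and a Borel metric $\delta$ with*
$$\|x-x'\|\le\delta(x,x')\le B_0(V(x)+V(x')),$$
*such that, for all $x,x'$, the laws $p(x,\cdot)$ and $p(x',\cdot)$ have a coupling under which the mean of $\delta$ is at most $\kappa\delta(x,x')$. The coupling is Borel in $(x,x')$.*

The entropy rate of the chain is $h=-E\log p(\xi_0,\xi_1)$. Contraction in the norm is not required.

**Example 3.1.** Let $\xi_k=F(\xi_{k-1})+w_k$ with i.i.d. nondegenerate Gaussian $w_k$. Assumption 3.1 holds in both of the following cases.

(a) $F$ is affine and its linear part has spectral radius less than one. Take for $\delta$ a norm in which $F$ contracts, and use the same noise for both chains.

(b) $F$ is Lipschitz, with any constant, and $\|F(x)\|\le a\|x\|+b$ with $a<1$. The drift and minorization conditions of Harris' theorem hold. In the form proved in [8], that theorem gives (M2) for the maximal coupling and $\delta(x,x')=(b'+\|x\|+\|x'\|)1_{\{x\ne x'\}}$, with a suitable $b'>0$.

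In both cases (M1) is immediate and $h=h(w_1)$.

Below, $B$ denotes constants that depend only on the chain and the norm. Coupling the chain started at $x$ with a stationary copy gives a mean distance at most $B\kappa^nV(x)$ after $n$ steps. Hence the chain is mixing, and
$$E[V(\xi_n)\mid\xi_0=x]\le BV(x)\qquad\text{for all }n\text{ and }x.\tag{5}$$

We begin with the lower bound, in a form that will also be used in §4.

**Lemma 3.1.** *Under Assumption 3.1, for every $\gamma>0$ there is an $\varepsilon_0>0$ such that the following holds for all $K$ and $0<\varepsilon\le\varepsilon_0$. Suppose that $\xi\rightsquigarrow Y$, that $Y$ has at most $N$ values, and that $E\rho(\xi,Y)\le\varepsilon$. Let $I$ be an independent uniform index in $\{1,\dots,K\}$.*

*On an extended probability space there are a number $\ell>0$, a $\sigma$-field $\mathcal G\supset\sigma(I,\xi^{I-1},Y^{I-1})$, and a vector $U$ that is uniform on a cube of side $\ell$ given $\mathcal G$, such that*
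$$E\|U-\xi_I\|\le\gamma\varepsilon,\qquad H(Y_I\mid\mathcal G)\le\tfrac1K\log N-h+d\log\ell+\gamma.\tag{6}$$
*In particular,*
$$(1+\gamma)\varepsilon\ge c\,e^{(h-\gamma)/d}N^{-1/(dK)}.\tag{7}$$

*Proof.* Adjoin $\xi_0$, conditionally independent of $Y$ given $\xi$. Put $\ell=t\varepsilon$, with $t$ to be chosen. Take a grid of cubes of side $\ell$ with an independent uniform shift. Let $T$ consist of the shift and $(I,\xi_0,\xi^{I-1},Y^{I-1})$. Let $\Gamma$ be the cube containing $\xi_I$, and put $\mathcal G=\sigma(T,\Gamma)$.

By causality, $\xi_I$ has density $p(\xi_{I-1},\cdot)$ given $T$. Thus
$$H(\Gamma\mid T)\ge h-d\log\ell,$$
and this entropy is finite by the moment assumption. The chain rule gives $H(Y_I\mid T)\le H(Y)/K\le\frac1K\log N$.

Let $J\in\mathbb Z^d$ be the difference between the indices of the cubes containing $\xi_I$ and $Y_I$. Averaging over the shift,
$$E|J|_1=E|\xi_I-Y_I|_1/\ell\le B/t.$$
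Comparison with the law proportional to $e^{-\sqrt t|j|_1}$ gives
$$H(\Gamma\mid T,Y_I)\le H(J)\le B/\sqrt t+d\log\sum_{j\in\mathbb Z}e^{-\sqrt t|j|}.$$
Fix $t$ so that the right side is at most $\gamma$. The entropy bound in (6) follows from
$$H(Y_I\mid T,\Gamma)=H(Y_I\mid T)+H(\Gamma\mid T,Y_I)-H(\Gamma\mid T).$$

Given $\mathcal G$, couple $\xi_I$ maximally with a uniform point $U$ of $\Gamma$. Then $\Pr(U\ne\xi_I)$ is the mean total variation distance between $p(\xi_0,\cdot)$ and its cube averages. It does not depend on $K$ or $Y$, and it tends to zero with $\ell$ by dominated convergence. Since $\|U-\xi_I\|\le Bt\varepsilon$, the first bound in (6) holds for small $\varepsilon$.

Finally, apply (3) conditionally on $\mathcal G$ and use Jensen's inequality:
$$(1+\gamma)\varepsilon\ge E\|U-Y_I\|\ge c\,\ell\,e^{-H(Y_I\mid\mathcal G)/d}.$$
This gives (7). □

For the upper bound we will simulate a process with nearly correct transition probabilities and then repair it. Let $\tilde\xi\sim\tilde P$ have conditional densities $\tilde p_k(\cdot\mid\tilde\xi^{k-1})$, and put
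$$r_k=E\int V(y)\,\big|\tilde p_k(y\mid\tilde\xi^{k-1})-p(\tilde\xi_{k-1},y)\big|\,dy.\tag{8}$$
For $k=1$, the second density in (8) is that of $\pi$.

**Lemma 3.2.** *Under Assumption 3.1, $\operatorname{nd}(\tilde P,P_K)\le\frac BK\sum_{k=1}^Kr_k$.*

*Proof.* We construct $\tilde\xi$ and $\xi^*\sim P_K$ together. Couple their first terms maximally. At a later stage, given the joint past, couple $\tilde\xi_k$ maximally with $\zeta\sim p(\tilde\xi_{k-1},\cdot)$. Then draw $\xi^*_k$ so that $(\zeta,\xi^*_k)$ has the coupling in (M2) for the pair $(\tilde\xi_{k-1},\xi^*_{k-1})$.

Given the joint past, each process has the conditional law prescribed by its own past. The coupling is therefore causal in both directions. The maximal coupling gives $E\delta(\tilde\xi_k,\zeta)\le B_0r_k$, so
$$E\delta(\tilde\xi_k,\xi^*_k)\le\kappa E\delta(\tilde\xi_{k-1},\xi^*_{k-1})+B_0r_k,$$
where the first term on the right is absent for $k=1$. Sum over $k$. □

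We now construct the tree. Fix a finite Borel partition of $[0,1)^d$ into cells $A_i$ of positive volume $|A_i|$, with representative points $a_i$. Put
$$H_0=-\sum_i|A_i|\log|A_i|,\qquad D_0=\sum_i\int_{A_i}\|z-a_i\|\,dz.$$
Extend the cells and their points $\mathbb Z^d$-periodically.

Let $b(z)$ be the centroid of the cell containing $z$, minus $z$. This function is periodic, has mean zero, and has Euclidean length at most $\sqrt d$. For independent uniform shifts $u_1,\dots,u_M$, the average
$$\bar b(z)=\frac1M\sum_{j=1}^Mb(z-u_j)$$
satisfies $E|\bar b(z)|^2\le d/M$. We can therefore fix shifts for which
$$\int_{[0,1)^d}|\bar b(z)|\,dz\le\sqrt{d/M}.\tag{9}$$

For $0<\Delta\le1$, the *$j$th grid* is the image of the periodic partition and its points under $z\mapsto\Delta(z+u_j)$. Move each representative point by at most $\Delta^2$, so that different pairs (grid, cell) have different points.

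Divide the stages $1,2,\dots$ into consecutive blocks of length $L$. For each block choose one of the $M$ grids, uniformly and independently of everything else. Let $C_k$ be the cell of the chosen grid that contains $\xi_k$, and let $Y_k$ be its point. Given all these variables, draw $\tilde\xi_k$ uniformly from $C_k$, independently for different $k$. Since $Y_k$ determines $C_k$,
$$\xi\rightsquigarrow Y\rightsquigarrow\tilde\xi.\tag{10}$$

**Lemma 3.3.** *Let Assumption 3.1 hold, and fix the partition, the shifts and $L$. As $\Delta\to0$, the following hold uniformly in $k$.*

(a) *Both $E\|\xi_k-Y_k\|$ and $E\|\tilde\xi_k-Y_k\|$ equal $(D_0+o(1))\Delta$.*

(b) *For $k\ge2$ and every fixed choice of the grids,*
$$H(C_k\mid C_{k-1})\le h+H_0-d\log\Delta+o(1).$$

(c) *The quantities (8) satisfy $r_k\le(BL/\sqrt M+o(1))\Delta$.*

*Proof.* We use repeatedly that, for integrable $g$ and bounded $\mathbb Z^d$-periodic $\psi$,
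$$\int g(z)\psi(z/\Delta)\,dz\to\int g\cdot\int_{[0,1)^d}\psi.\tag{11}$$

(a) Apply (11) to the density of $\pi$, separately for each shift. For the first expectation, let $\psi(z)$ be the distance from $z$ to the point of its cell. For the second, let $\psi(z)$ be the average of that distance over the cell. Both functions have mean $D_0$.

(b) Fix the grids; by stationarity we may take $k=2$. The moment assumption and (M1) make $h(\xi_1)$ finite, and $h(\xi_1,\xi_2)=h(\xi_1)+h$. The density of $(\tilde\xi_1,\tilde\xi_2)$ is constant on products of cells, so
$$H(C_2\mid C_1)=h(\tilde\xi_1,\tilde\xi_2)-h(\tilde\xi_1)-E\log|C_2|.$$
Averaging over cells increases entropy, so $h(\tilde\xi_1)\ge h(\xi_1)$. By (11), $E\log|C_2|=d\log\Delta-H_0+o(1)$.

Finally, $\|\tilde\xi_i-\xi_i\|\le B\Delta$, so the laws and first moments converge. Relative entropy with respect to the density proportional to $e^{-|z|_1}$ is weakly lower semicontinuous. Hence $\limsup h(\tilde\xi_1,\tilde\xi_2)\le h(\xi_1,\xi_2)$, which proves (b).

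(c) For $m\le L+1$, let
$$g^m_x(z)=p(x,z_1)p(z_1,z_2)\cdots p(z_{m-1},z_m).$$
Let $\tilde g^m_x$ be the density of $\tilde\xi^m$ given $\xi_0=x$, with the grids averaged out. For functions of $(x,z_1,\dots,z_m)$ use the norm
$$\|g\|_m=\iint V(z_m)|g_x(z)|\,dz\,\pi(dx).$$
At most two factors of $g^m$ contain $z_i$. Differentiate one of them, integrate the earlier variables using stationarity, and integrate the later ones using (5). Then (M1) gives
$$\|\nabla_{z_i}g^m\|_m\le B,\tag{12}$$
with $B$ independent of $i$ and $m$.

For fixed grids, the density of $\tilde\xi^m$ at $z$ is the average of $g^m_x$ over the product of cells containing $z$. Consequently,
$$\tilde g^m_x(z)=\int g^m_x(z+e)\,\nu_z(de),$$
where under $\nu_z$ one chooses the grids and then makes each $z_i+e_i$ uniform on the cell of $z_i$. The measure $\nu_z$ is supported on $[-\Delta,\Delta]^{dm}$ and has density at most $(\Delta^d\min_i|A_i|)^{-m}$. The grid at each single stage is uniformly distributed, so
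$$\int e_i\,\nu_z(de)=\Delta\,\bar b(z_i/\Delta).$$
This identity needs no independence between stages, which is why a shift can be kept for a whole block.

Expanding to first order, we obtain
$$\begin{aligned}\|\tilde g^m-g^m\|_m\le{}&\Delta\sum_{i=1}^m\big\|\nabla_{z_i}g^m\cdot\bar b(z_i/\Delta)\big\|_m\\&+\Big(\frac{2^d}{\min_i|A_i|}\Big)^m\sup_{|e|_\infty\le\Delta}\big\|g^m(\cdot+e)-g^m-\nabla_zg^m\cdot e\big\|_m.\end{aligned}$$
The last function equals $\int_0^1[\nabla_zg^m(\cdot+te)-\nabla_zg^m]\cdot e\,dt$ almost everywhere. Translations in $z$ are strongly continuous for $\|\cdot\|_m$, because $V(y+y')\le V(y)V(y')$. The supremum is therefore $o(\Delta)$. Applying (9), (11) and (12) to the first sum gives
$$\|\tilde g^m-g^m\|_m\le(Bm/\sqrt M+o(1))\Delta.\tag{13}$$

For $m=1$, this bounds $r_1$. For $k\ge2$, let $j\ge0$ be the largest multiple of $L$ with $j\le k-2$, and put $m=k-j\in[2,L+1]$. Given $(\xi_j,\tilde\xi^j)$, the vector $(\tilde\xi_{j+1},\dots,\tilde\xi_k)$ has density $\tilde g^m_{\xi_j}$. By Jensen's inequality, conditioning additionally on $\xi_j$ can only increase (8). Thus
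$$\begin{aligned}r_k&\le\big\|\tilde g^m-\tilde g^{m-1}\,p(z_{m-1},z_m)\big\|_m\\&\le\|\tilde g^m-g^m\|_m+B\|\tilde g^{m-1}-g^{m-1}\|_{m-1},\end{aligned}$$
where the last step uses (5). Only finitely many $m$ occur, so (13) proves (c). □

These lemmas give the main theorem.

**Theorem 3.1.** *Under Assumption 3.1, the limit*
$$R(\varepsilon)=\lim_{K\to\infty}\frac1K\log N_K(\varepsilon)$$
*exists and is finite for every $\varepsilon>0$. With $c$ as in (3),*
$$R(\varepsilon)=h+d\log(c/\varepsilon)+o(1)\qquad(\varepsilon\to0).$$

*Proof.* Denote the lower and upper limits by $\underline R$ and $\overline R$. Both are nonincreasing in $\varepsilon$.

*Lower bound.* Fix $\gamma>0$. By Theorem 2.1, a tree with error at most $\varepsilon$ has a causal coupling from $P_K$ of cost at most $(1+\gamma)\varepsilon$. For small $\varepsilon$, (7) gives
$$\underline R(\varepsilon)\ge h+d\log(c/\varepsilon)-\gamma-2d\log(1+\gamma).$$

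*Upper bound.* Fix $\gamma>0$. By Lemma 2.2, choose the partition so that $e^{H_0/d}D_0\le ce^\gamma$. Put $L=\lceil M^{1/4}\rceil$, so that both $(\log M)/L$ and $L/\sqrt M$ tend to zero as $M\to\infty$.

Let $Q$ be the law of $Y$. By (10), Lemmas 3.2 and 3.3, and the triangle inequality,
$$\operatorname{cd}(P_K,Q)\le(D_0+o(1))\Delta,\qquad\operatorname{cd}(Q,P_K)\le(D_0+BL/\sqrt M+o(1))\Delta,$$
uniformly in $K$. Fix $M$ so large that $(\log M)/L\le\gamma$ and $BL/\sqrt M\le\gamma D_0/2$. For all small $\Delta$, both causal distances are then at most $(1+\gamma)D_0\Delta$, and the $o(1)$ in Lemma 3.3(b) is at most $\gamma$. Fix such a $\Delta$.

It remains to make $Q$ finite. A value of $Y$ determines the grids and the cells $c_1,\dots,c_K$. Give it the weight
$$q=M^{-\lceil K/L\rceil}\Pr(\xi_1\in c_1)\prod_{k=2}^K\Pr(\xi_k\in c_k\mid\xi_{k-1}\in c_{k-1}).$$
These weights sum to at most one. The chain together with the grid choices is stationary and mixing under the shift by $L$ stages. By the ergodic theorem and Lemma 3.3(b), $-\frac1K\log q(Y)$ converges in probability to a constant that is at most $h+H_0-d\log\Delta+2\gamma$.

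Put $R'=h+H_0-d\log\Delta+3\gamma$ and $G=\{q\ge e^{-KR'}\}$. Then $|G|\le e^{KR'}$ and $\Pr(Y\in G)\to1$. The variables $V(Y_k)$ are identically distributed and integrable. Lemma 2.1 therefore gives trees with at most $(K+1)e^{KR'}$ scenarios whose nested distance from $Q$ tends to zero.

By Theorem 2.1, for large $K$ these trees have error at most $\varepsilon=(1+2\gamma)D_0\Delta$. Every small $\varepsilon$ is of this form, so
$$\overline R(\varepsilon)\le R'\le h+d\log(c/\varepsilon)+3(d+1)\gamma.$$
By monotonicity, $\overline R$ is finite everywhere.

*Existence of the limit.* Suppose $K=K_1+\dots+K_m$. For the product law $P_{K_1}\otimes\dots\otimes P_{K_m}$, the quantity (8) vanishes except at the first stage of each factor, where it is at most $2EV(\xi_0)$. By Lemma 3.2, the product is within nested distance $Bm/K$ of $P_K$. Also, independent products of causal couplings are causal.

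Fix $\varepsilon,\gamma>0$ and $t\in(0,1)$. Choose arbitrarily large $K'$ and $K''$ with
$$\log N_{K'}(\varepsilon)\le K'(\underline R(\varepsilon)+\gamma),\qquad\log N_{K''}(\varepsilon/2)\le K''(\underline R(\varepsilon/2)+\gamma).$$
Concatenate $\lfloor(1-t)K/K'\rfloor$ independent copies of the first optimal tree and $\lfloor tK/K''\rfloor$ of the second. Use the single value zero at the remaining stages. By Theorem 2.1, the error is at most
$$(1-t/2)\varepsilon+B/\min(K',K'')+o(1)\qquad(K\to\infty).$$
This is eventually below $\varepsilon$ if $K'$ and $K''$ are large. Hence
$$\overline R(\varepsilon)\le(1-t)\underline R(\varepsilon)+t\underline R(\varepsilon/2)+\gamma.$$
Let $\gamma$ and $t$ tend to zero. □

**Remark 3.1.** (1) Accurate trees also yield decisions. Suppose that $\operatorname{err}(P,Q)\le\varepsilon$ and that $z$ is optimal for an admissible problem on $Q$. With a nearly optimal causal coupling, (2) is a feasible policy for $P$ whose cost exceeds $v_f(P)$ by at most $2\varepsilon$ plus an arbitrarily small amount.

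(2) Consider Example 3.1 with $d=1$ and standard Gaussian noise. The optimal number of scenarios grows by a factor asymptotic to
$$\frac{\sqrt{2\pi e}}{4\varepsilon}\approx\frac{1.033}{\varepsilon}$$
per stage, whatever $F$ is.

(3) Trees with exactly $b_k$ successors at every node of stage $k-1$ cannot attain this factor. Under a causal coupling, their mean error at stage $k\ge2$ is at least $\chi(b_k)$, where $\chi(b)$ is the optimal $b$-point mean absolute quantization error of $N(0,1)$. Zador's fixed-rate theorem [6] gives $\chi(b)\sim\sqrt{\pi/2}\,/b$. Minimizing $\log b+\chi(b)/\varepsilon$ shows that such trees grow by at least $(\sqrt{\pi/2}-o(1))/\varepsilon\approx1.253/\varepsilon$ per stage.

**4. Nested distance and random walks.** Let $d=1$, with the absolute value as norm, and consider
$$\xi_k=a\xi_{k-1}+w_k,\tag{14}$$
where the $w_k$ are independent standard Gaussians. For $0<a<1$ we take the stationary solution. For $a=1$ we take $\xi_0=0$. In both cases put $h=\frac12\log(2\pi e)$.

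Let $N^{\rm nd}_K(\varepsilon)$ be the least number of scenarios in a tree within nested distance $\varepsilon$ of $P_K$.

**Theorem 4.1.** *The following hold for the process (14).*

(1) *For fixed $0<a<1$, as $\varepsilon\to0$,*
$$\liminf_{K\to\infty}\frac1K\log N^{\rm nd}_K(\varepsilon)\ge R(\varepsilon)+\log(1+a^2/4)-o(1).$$

(2) *For $0<a\le1$ and all $K$ and $\varepsilon>0$,*
$$N^{\rm nd}_K(\varepsilon)\ge\Big(31\,\varepsilon\sqrt{1-a+1/K}\Big)^{-K}.$$

*Proof.* Let $Y$ have $N$ values, with $\xi\rightsquigarrow Y$, $Y\rightsquigarrow\xi$ and $E\rho(\xi,Y)\le\varepsilon$. It suffices to bound $N$ in this situation, since $\varepsilon$ may first be increased by an arbitrarily small amount.

(1) Let $K\ge2$, and put $Y'_k=a^{-1}E[Y_{k+1}\mid Y^k]$ for $k<K$. Causality in both directions gives, for $k\ge2$,
$$m_k:=E[\xi_k-Y_k\mid\xi^{k-1},Y^{k-1}]=a(\xi_{k-1}-Y'_{k-1}).$$
The process $Y'$ has at most $N$ values, and $\xi^{K-1}\rightsquigarrow Y'$. Its mean error per stage is
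$$\varepsilon'=\frac1{a(K-1)}\sum_{k=2}^KE|m_k|\le\frac{2\varepsilon}a.$$
Fix $\gamma>0$ and put $D=\frac14e^{h-\gamma}N^{-1/(K-1)}$. For small $\varepsilon$, (7) gives $(1+\gamma)\varepsilon'\ge D$.

Let $s_1=0$ and $s_k=(a/2)\operatorname{sign}m_k$ for $k\ge2$. For $|s|<1$, the set where $|y|-sy\le v$ has length $2v/(1-s^2)$. The mean of $|y|-sy$ under any density bounded by $1/l$ is therefore at least $(1-s^2)l/4$.

Take $I$, $U$, $\ell$ and $\mathcal G$ from Lemma 3.1. Since $s_I$ is $\mathcal G$-measurable, the argument for (4), applied conditionally and combined with (6), gives
$$E\big[|U-Y_I|-s_I(U-Y_I)\big]\ge\Big(1-\frac{a^2}4\Big)\frac\ell4\,e^{-H(Y_I\mid\mathcal G)}\ge\Big(1-\frac{a^2}4\Big)D.$$
Replacing $U$ by $\xi_I$ changes the left side by at most $2\gamma\varepsilon$. Moreover,
$$E[s_I(\xi_I-Y_I)]=\frac{a^2}2\,\frac{K-1}K\,\varepsilon'.$$
Hence
$$(1+2\gamma)\varepsilon\ge D\Big(1-\frac{a^2}4+\frac{a^2(K-1)}{2K(1+\gamma)}\Big).$$
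Let $K\to\infty$. Since $\gamma$ is arbitrary, Theorem 3.1 yields (1).

(2) Rename $\xi_1$ as $w_1$ and put $\xi_0=0$. Then (14) holds with independent centered Gaussians of variance at least one. Let $\bar\xi$ be a conditionally independent copy of $\xi$ given $Y$, with innovations $\bar w_k$. Put
$$Z_k=\xi_k-\bar\xi_k,\qquad\mathcal G_k=\sigma(\xi^k,\bar\xi^k,Y^k),\qquad t_k=E\big[|w_{k+1}-\bar w_{k+1}|\mid\mathcal G_k\big].$$
Then $\sum_kE|Z_k|\le2K\varepsilon$.

Since $\xi\rightsquigarrow Y$, the variable $w_{k+1}$ is independent of $(\xi^k,Y^k)$. Since $Y\rightsquigarrow\bar\xi$, the law of $\bar\xi^k$ given $(\xi,Y)$ depends only on $Y^k$. Thus $w_{k+1}$ is independent of $\mathcal G_k$, and by symmetry so is $\bar w_{k+1}$. In particular,
$$E[Z_{k+1}\mid\mathcal G_k]=aZ_k.$$

A real variable with mean absolute value $t$ has entropy at most $\log(2et)$. The chain rule therefore gives
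$$Kh-\log N\le h(w\mid Y)=h(w\mid Y,\bar\xi)\le\sum_{k=0}^{K-1}E\log(2et_k).\tag{15}$$

To bound the right side, use
$$\phi(y)=|y|-\varepsilon\log(1+|y|/\varepsilon).$$
This function is 1-Lipschitz, satisfies $0\le\phi(y)\le|y|$, and has $\phi''(y)=\varepsilon/(\varepsilon+|y|)^2$. Thus
$$\phi(y+u)-\phi(y)-\phi'(y)u\ge\int_0^{|u|}\frac{\varepsilon\,(|u|-r)}{(\varepsilon+|y|+r)^2}\,dr.$$
The right side is convex in $|u|$. Conditional Jensen's inequality at $y=aZ_k$ gives
$$E\phi(Z_{k+1})-E\phi(Z_k)\ge E\theta_k-(1-a)E|Z_k|,\qquad\theta_k=\frac{\varepsilon t_k^2}{2(\varepsilon+|Z_k|+t_k)^2}.$$
Multiply by $1-k/K$ and sum by parts. With $\beta=1-a+1/K$, we get
$$\frac1K\sum_{k=0}^{K-1}(1-k/K)E\theta_k\le2\beta\varepsilon.\tag{16}$$

Since $Et_k\le E|Z_{k+1}|+E|Z_k|$, the average over $k$ of $E(\varepsilon+|Z_k|+t_k)$ is at most $7\varepsilon$. The average of $\log(1-k/K)$ is at least $-1$. Taking logarithms in (16) and applying Jensen's inequality twice yields
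$$\frac1K\sum_{k=0}^{K-1}E\log t_k\le\log\big(14\varepsilon\sqrt{e\beta}\big).$$
Together with (15), this gives
$$N^{1/K}\ge\frac{\sqrt{2\pi}}{28e\,\varepsilon\sqrt\beta}\ge\frac1{31\varepsilon\sqrt\beta}.\qquad\square$$

For the random walk, the nested distance thus forces superexponential growth. Theorem 3.1 does not apply in this case, because the repairs in Lemma 3.2 would accumulate. We use instead an exact simulation, based on the dyadic decomposition of densities employed by Li and El Gamal [11].

**Theorem 4.2.** *Let $a=1$ in (14). There is an absolute constant $B_1$ such that, for every $0<\varepsilon\le1$ and all sufficiently large $K$,*
$$\Big(\frac3{4\varepsilon}\Big)^K\le N_K(\varepsilon)\le\Big(\frac{B_1}\varepsilon\Big)^K,\qquad\text{whereas}\qquad N_K^{\rm nd}(\varepsilon)\ge\Big(\frac{\sqrt K}{31\varepsilon}\Big)^K.$$

*Proof.* The last bound is Theorem 4.1(2). For the first, any coupling with an $N$-valued $Y$ satisfies
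$$\log N\ge h(\xi)-h(\xi\mid Y)\ge Kh-K\log\big(2e\,E\rho(\xi,Y)\big).$$
Now use Theorem 2.1 and $\sqrt{2\pi e}/(2e)>3/4$.

For the upper bound, put $\sigma=\varepsilon/2$. Call $[\sigma i2^{-j},\sigma(i+1)2^{-j})$, with $i\in\mathbb Z$, an interval of level $j\ge0$. Different intervals have different midpoints. Let $\varphi_x$ be the density of $N(x,\sigma^2)$. For an interval $A$ with parent $A'$, define
$$\alpha_A(x)=|A|\Big(\inf_A\varphi_x-\inf_{A'}\varphi_x\Big)\ge0,$$
where the second infimum is read as zero at level zero. Telescoping along nested intervals gives
$$\varphi_x=\sum_A\alpha_A(x)\,1_A/|A|.\tag{17}$$
The total variation of the function $\varphi_x$ is less than $1/\sigma$. Hence the intervals of level $j\ge1$ carry total weight at most $2^{1-j}$.

Starting from $\xi_0=0$, run the Markov chain
$$\xi_{k-1}\to\xi_k^-\to A_k\to\xi_k.$$
Here $\xi_k^-\sim N(\xi_{k-1},1-\sigma^2)$, the interval $A_k$ has probabilities $\alpha_A(\xi^-_k)$, and $\xi_k$ is uniform on $A_k$. By (17), the successive increments of $\xi_0,\xi_1^-,\xi_1,\xi_2^-,\dots$ are independent Gaussians with alternating variances $1-\sigma^2$ and $\sigma^2$. In particular, $\xi\sim P_K$.

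Let $Y_k$ be the midpoint of $A_k$. The Markov property at $\xi_k$ gives $\xi\rightsquigarrow Y$, and $|\xi_k-Y_k|\le\sigma/2$.

For the other direction, put $\xi^*_k=\xi^-_k+\zeta$, with a single independent $\zeta\sim N(0,\sigma^2)$. Then $\xi^*\sim P_K$ as well. Since $Y_k$ determines $A_k$, the Markov property at $A_k$ gives $Y\rightsquigarrow\xi^*$. Also $\xi^*_k-\xi_k\sim N(0,2\sigma^2)$, so
$$E|\xi^*_k-Y_k|\le(2/\sqrt\pi+1/2)\sigma<0.9\,\varepsilon.$$
Both causal distances between $P_K$ and the law of $Y$ are therefore below $0.9\varepsilon$, for every $K$.

It remains to count typical paths. Let $j_k$ be the level of $A_k$, and let $i_k=\lfloor\xi_k/\sigma\rfloor$, which $A_k$ determines. Let $G$ be the set of values of $Y$ for which
$$\sum_kj_k\le6K,\qquad\sum_k|i_k-i_{k-1}|\le2K/\sigma.$$
The conditional mean of $2^{j_k/2}$ given the past is below 6. The first condition thus fails with probability at most $(3/4)^K$. The second holds when $\sum_k|\xi_k-\xi_{k-1}|\le K$, and this fails with exponentially small probability because $E|w_1|<1$. Since $EY_k^2=O(K)$, the Cauchy–Schwarz inequality shows that the error in Lemma 2.1 tends to zero.

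Each interval of level zero contains $2^j$ intervals of level $j$. Giving a path the weight $\prod_k4^{-j_k}e^{-\sigma|i_k-i_{k-1}|}$, we find
$$|G|\le\Big(4^6e^2\sum_{j\ge0}2^j4^{-j}\sum_{i\in\mathbb Z}e^{-\sigma|i|}\Big)^K\le\Big(\frac{6\cdot4^6e^2}\sigma\Big)^K.$$
Lemma 2.1 and Theorem 2.1 complete the proof. □

By Theorem 4.1(2), the trees just constructed lie at nested distance at least $\varepsilon\sqrt K/(31B_1)$ from the random walk. Yet they give the optimal value of every admissible problem within $\varepsilon$. We do not know whether the sharp constant in (1) remains valid for the random walk.
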